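# Hedging Whole Descriptions: Near-Optimal Rates for Learning Accuracy-Specificity Trade-offs from All-or-Nothing Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A description of an image asserts some of $m$ candidate claims and is correct only if all of them are true. We study how to learn descriptions that assert as much as possible, subject to an error rate of at most $\epsilon$ at all times, when the learner is told only whether each whole description was correct. For $T$ i.i.d. examples and any class of $N$ classifiers, we show that the expected specificity lost per example is at most

$$\min\{1,\ (m\rho)^{1/3},\ m^{3/4}\rho^{1/2}\},\qquad \rho=\frac{\ln N}{\epsilon T},$$

up to a factor $O(\log (2mT))$. We prove that this rate is optimal over worst-case classes when $m\ge4$, $\epsilon\le1/6$ and $N\ge(mT)^{13}$. The cube-root rate is attained in time $O(Nm)$ per example. The square-root rate, for which we claim no computational efficiency, rests on a new exploration theorem for submodular functions. If only correct descriptions earn reward, the same upper bound holds with an additive $\epsilon$, and we show that reaching arbitrary precision then requires superpolynomially many examples.

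## 1. Introduction

Thirty statements such as "there is an animal" or "it is standing on grass" already distinguish a billion scenes. A reader of a caption will seldom check them one by one for us, but may well tell us whether the caption was right. Can a computer learn from such verdicts alone to say as much as possible, while almost never saying anything false?

Deng, Krause, Berg and Fei-Fei [5] formalized the underlying trade-off. Their classifier outputs a node of a semantic hierarchy and maximizes information gain subject to an accuracy guarantee. Given the posterior probabilities of all categories, their DARTS algorithm finds the optimum under a regularity condition. They name scene understanding and sentence description as tasks in which the same trade-off arises.

In those tasks the natural hierarchy consists of all conjunctions of $m$ claims. It has $2^m$ nodes, and a scene can have exponentially many correct descriptions. A rejection does not reveal which claim was false. Moreover, the learner's own experiments count against its accuracy.

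Our goal is *to determine how many verdicts are needed to match the specificity of the best accurate classifier in a class, without ever violating the accuracy guarantee.* For $N$ classifiers and a tolerance $\delta$, the answer is

$$\frac{m\ln N}{\epsilon\,\delta^2}\cdot\min\Big\{\frac1\delta,\ \sqrt m\Big\},$$

up to logarithmic factors. The upper bound holds for every class and every distribution, with arbitrary dependence among the claims. The lower bound holds for worst-case classes under the conditions in the abstract.

The exponent $3/2$ has a simple source. When claims tend to fail together, an experiment that separates them is expensive. If this expense is small, the learner can afford the experiment. If it is large, the pattern of joint failures itself reveals which classifier is good. The two effects balance at $m^{3/2}$, and most of our work goes into proving that no distribution is worse.

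We make three contributions: (1) an algorithm, Budgeted Exploration of the Trade-off in Specificity (BETS), that attains this rate and keeps the guarantee at every round (Theorem 4.6), based on an exploration theorem for arbitrary bounded submodular functions (Theorem 4.3); (2) a matching lower bound (Theorem 5.2); and (3) a proof that the objective of [5], which differs from ours by at most $\epsilon$, cannot be learned to arbitrary precision from polynomially many verdicts (Theorem 5.3).

## 2. Related Work

Later work on the accuracy-specificity trade-off calibrates how far a given model should back off, either in a tree [2, 10] or by deleting claims from generated text [21]. Online coverage guarantees under limited feedback are studied in [9]. Our setting differs in that we compete with an arbitrary finite class of classifiers and receive one verdict on an entire conjunction.

Bandit algorithms with expert advice [1] pay a factor equal to the number of possible outputs, here $2^m$. For flat classification with large classes this dependence is unavoidable up to logarithms [6]. Hutton et al. [13] study PAC learning from one subset query per example.

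The closest technical work is on bandit submodular minimization, which has neither images nor constraints. Hazan and Kale [11] obtain regret $O(mT^{2/3})$ by thresholding a point of the cube, a device we also use. Convex bandit methods [3, 15] give $\tilde O(m^{5/2}\sqrt T)$. For a single function observed with noise, the best exponent of $m$ we know of is $3/2$ [14, 7]. These tools already suggest some polynomial bound for our problem; our contribution is the optimal one. As a by-product we obtain $\tilde O(m^{5/4}\sqrt T)$ for adversarial bandit submodular minimization.

Several ingredients are borrowed. Gaussian exploration with covariance tied to a Hessian appears in [17, 7], and the variational equations we use are standard [22]. The passage from an information inequality to an algorithm follows [16, 8, 25]. Our dual update is in the style of [19], and our explicit rule uses a score-function estimator [24]. The lower bounds use soft covering [4], and the idea of hiding a linear signal behind unknown curvature appears for convex bandits in [23]. The step we believe to be new is the localization of a Gaussian shift to a single threshold (Step 4 of Lemma 4.4).

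## 3. Formulation

An example is a pair $(X,Y)$, where $X$ is an image and $Y\subseteq[m]$ is the set of candidate claims that are *false* for it. The wording of the claims may depend on $X$. A *description* $S\subseteq[m]$ is correct if $S\cap Y=\emptyset$. Ordered by inclusion, the descriptions form a hierarchy whose root $\emptyset$ is always correct.

The specificity of $S$ is $r(S)=\sum_{i\in S}r_i$, with known weights $r_i\ge0$ summing to at most 1. Under a uniform prior on $Y$, the information gain of $S$ is $|S|$ bits. Normalized information gain therefore corresponds to $r_i=1/m$.

Let $\mathcal F$ be a class of $N\ge2$ classifiers, each mapping images to descriptions. For a possibly randomized classifier $f$, put

$$\Phi(f)=\Pr(f(X)\cap Y=\emptyset),\qquad J(f)=\mathbb E\,r(f(X)),$$
$$R(f)=\mathbb E\,r(f(X))\,[f(X)\cap Y=\emptyset],$$

where $[\cdot]$ is the indicator. Over random mixtures $f$ of members of $\mathcal F$, and for $0<\epsilon<1$, consider

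$$\text{maximize } R(f)\quad\text{subject to }\Phi(f)\ge1-\epsilon,\tag{OP1}$$
$$\text{maximize } J(f)\quad\text{subject to }\Phi(f)\ge1-\epsilon.\tag{OP2}$$

We assume the constraint is feasible, as it is when $\mathcal F$ contains the classifier that says nothing. OP1 is the problem of [5]. OP2 counts the claims retained, as in [21]. Every feasible $f$ satisfies $J(f)-\epsilon\le R(f)\le J(f)$. We work with OP2 and return to OP1 in Sec. 5.3.

In rounds $t=1,\dots,T$, examples are drawn i.i.d. from an unknown distribution. The learner sees $X_t$, outputs $U_t\subseteq[m]$, and observes only $A_t=[U_t\cap Y_t\ne\emptyset]$. With $J^*$ the value of OP2, its regret is

$$\mathrm{Reg}=TJ^*-\mathbb E\sum_t r(U_t).$$

The OP1 regret is defined in the same way, with the value of OP1 and the rewards $r(U_t)(1-A_t)$. We write

$$\rho=\frac{\ln N}{\epsilon T},\qquad \Gamma=\min\{1,\ (m\rho)^{1/3},\ m^{3/4}\rho^{1/2}\}.$$

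The letter $C$ denotes universal constants that may change from line to line.

A set function is *submodular* if $g(S)+g(U)\ge g(S\cup U)+g(S\cap U)$ for all $S,U$. For every law of $Y$, the error probability $U\mapsto\Pr(U\cap Y\neq\emptyset)$ is nondecreasing and submodular. So is the minimum of any such function and a constant.

If $g(\emptyset)=0$, its *Lovász extension* at a point with $z_{i_1}\ge\dots\ge z_{i_m}$ is

$$\hat g(z)=\sum_k z_{i_k}\big(g(\{i_1,\dots,i_k\})-g(\{i_1,\dots,i_{k-1}\})\big).$$

It is linear in $g$, and continuous and positively homogeneous in $z$. For $z\ge0$ it equals $\int_0^\infty g(\{i:z_i>\theta\})\,d\theta$. If $g$ is submodular, then $\hat g$ is convex and hence subadditive [18].

## 4. The BETS Algorithm

Like DARTS, BETS charges a price $\lambda$ for each error. Let $\Lambda=2/\epsilon$ and

$$\ell(S,Y)=\lambda[S\cap Y\ne\emptyset]-r(S),\qquad 0\le\lambda\le\Lambda .$$

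The algorithm is built from a rule for a single round. A *rule* receives $\lambda$ and a distribution $p$ over descriptions. It outputs a random description $U$, sees the verdict, and returns a distribution $p'$ with the same support as $p$. We call it a *$(c,\gamma)$-rule* if, for all $\lambda$, $p$, $Y$ and all $S$ in the support of $p$,

$$\mathbb E\,\ell(U,Y)-\ell(S,Y)\ \le\ c+\gamma\,\mathbb E\ln\frac{p'(S)}{p(S)}.\tag{1}$$

Thus any description that beats the learner by more than $c$ must gain weight. We first show that such a rule suffices, and then construct two of them.

### 4.1. Keeping the Accuracy Guarantee

BETS tracks its unspent error budget $B_t$ and lowers the price of errors as the budget grows.

**Algorithm 1** BETS

1. Let $Q_1$ be uniform on $\mathcal F$, $B_0=0$ and $\alpha=1/(\epsilon\sqrt{\epsilon T})$. Repeat steps 2–5 for $t=1,\dots,T$.
2. Set $\lambda_t=\max\{\Lambda-\alpha B_{t-1},0\}$.
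3. If $B_{t-1}<1$, output $U_t=\emptyset$ and keep $Q_{t+1}=Q_t$.
4. Otherwise let $p$ be the law of $f(X_t)$ for $f\sim Q_t$. Run the rule on $(\lambda_t,p)$ to obtain $U_t$ and $p'$. Set $Q_{t+1}(f)=Q_t(f)\,p'(f(X_t))/p(f(X_t))$.
5. Set $B_t=B_{t-1}+\epsilon-A_t$.

**Lemma 4.1.** *On every run, BETS makes at most $\epsilon t$ errors in the first $t$ rounds, for every $t$. If $\epsilon T\ge1$ and it uses a $(c,\gamma)$-rule with $c,\gamma\ge0$, then*
$$\mathrm{Reg}\le cT+\gamma\ln N+3\sqrt{T/\epsilon}.$$

*Proof.* An error is possible only when $B_{t-1}\ge1$. Hence $B_t\ge0$ always, which is the first claim.

Each $Q_t$ is a probability vector. Let $f$ be drawn from an optimal mixture, independently of the run. We claim that, conditionally on the past,

$$\mathbb E\big(\lambda_tA_t-r(U_t)\big)\le\lambda_t\epsilon-J^*+c+\gamma\,\mathbb E\ln\frac{Q_{t+1}(f)}{Q_t(f)}.$$

In step 4 this is Eqn. 1 averaged over $f$ and $(X_t,Y_t)$. In step 3 it holds because $\alpha\le1/\epsilon$ gives $\lambda_t\epsilon\ge1\ge J^*$. Summing over $t$,

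$$\mathrm{Reg}\le cT+\gamma\ln N+\mathbb E\sum_t\lambda_t(B_t-B_{t-1}).$$

The function $B\mapsto\int_0^B\max\{\Lambda-\alpha b,0\}\,db$ is at most $\Lambda^2/(2\alpha)$ and has an $\alpha$-Lipschitz derivative. Also $\sum_t(\epsilon-A_t)^2\le2\epsilon T$. The last sum is therefore at most $\Lambda^2/(2\alpha)+\alpha\epsilon T=3\sqrt{T/\epsilon}$. □

### 4.2. An Explicit Rule

The first rule asserts the claims that receive enough votes. Noise in the votes lets it assign blame for an error. A small bias toward silence pays for the variance of that assignment.

**Lemma 4.2.** *For $0<\delta\le1$ there is a $(5\delta,\gamma)$-rule with $\gamma=8\Lambda m\ln(2m\Lambda/\delta)/\delta^2$. With this rule, a round of BETS takes $O(Nm)$ arithmetic operations once the classifiers are evaluated.*

*Proof.* Put $\omega=\delta/(2\ln(2m\Lambda/\delta))$, so that $\gamma=4\Lambda m/(\delta\omega)$. Let

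$$x_i=\Pr_{S\sim p}(i\in S),\qquad z_i=x_i-\delta+\omega\xi_i,$$

with independent standard logistic variables $\xi_i$. Draw $\theta$ uniformly from $[0,1]$ and output $U=\{i:z_i>\theta\}$. Write $\pi_i=\Pr(z_i>\theta\mid\theta)$. The density of $z_i$ at $\theta$ is $\pi_i(1-\pi_i)/\omega$. After the verdict $A$, set

$$\tilde b_i=\frac{A([i\in U]-\pi_i)}{\omega},\qquad \tilde\ell(S)=\lambda\sum_{i\in S}\tilde b_i-r(S),\qquad p'(S)\propto p(S)e^{-\tilde\ell(S)/\gamma}.$$

The running time is immediate. To verify Eqn. 1, fix $Y$. Let $Z=\max_{i\in Y}z_i$, taken to be $-\infty$ if $Y$ is empty, and let $P=\Pr(Z>0)$.

*Mean.* The mean $b_i=\mathbb E\tilde b_i$ is zero for $i\notin Y$. For $i\in Y$,

$$b_i=\int_0^1\frac{\pi_i(1-\pi_i)}\omega\prod_{j\in Y\setminus i}(1-\pi_j)\,d\theta=\Pr(z_i=Z\in(0,1]).$$

These events are almost surely disjoint, so $\mathbb E\tilde\ell(S)\le\ell(S,Y)$.

*Second moment.* Given $\theta$, the centered indicators with $i\notin Y$ are independent of $A$ and of all other indicators, and $\Pr(A=1\mid\theta)\le P$. The integral $\int_0^1\pi_i(1-\pi_i)\,d\theta$ is at most $\omega$ for all $i$, and at most $\omega P$ for $i\in Y$. Hence

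$$\mathbb E\Big(\sum_{i\in S}\tilde b_i\Big)^2\le\frac1{\omega^2}\int_0^1\Big(P\sum_{i\notin Y}\pi_i(1-\pi_i)+\sum_{i\in Y}\pi_i(1-\pi_i)\Big)d\theta\le\frac{mP}\omega .$$

It follows that $\mathbb E\tilde\ell(S)^2/\gamma\le\lambda\delta P/2+\delta$. Since $|\tilde\ell|\le\gamma$, the inequalities $e^u\le1+u+u^2$ for $u\le1$ and $\ln(1+u)\le u$ give

$$\gamma\,\mathbb E\ln\frac{p'(S)}{p(S)}\ge-\ell(S,Y)+\sum_ix_i(\lambda b_i-r_i)-\frac{\lambda\delta P}2-\delta.\tag{2}$$

*Loss.* Except with probability $\delta/\Lambda$, every $|\omega\xi_i|$ is at most $\delta/2$. On that event $x_i-3\delta/2\le z_i\le x_i-\delta/2$ for all $i$. Given $z$, the error probability is $Z$ clipped to $[0,1]$. Therefore

$$\mathbb EA+\frac{\delta P}2\le\sum_ix_ib_i+\frac{2\delta}\Lambda,\qquad \mathbb E\,r(U)\ge\sum_ir_ix_i-2\delta .$$

Combining these with Eqn. 2 proves Eqn. 1 with $c=5\delta$. □

### 4.3. Exploring a Submodular Function

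For higher precision, the noise must reflect which claims fail together. Think of $\bar g$ below as the loss we expect and $g$ as the true loss. We seek one inexpensive experiment that detects every $g$ whose minimum is appreciably lower than expected.

**Theorem 4.3.** *Let $\bar g:2^{[m]}\to[0,1]$ be submodular and $0<\delta\le1$. There is a distribution $q$ on $2^{[m]}$ with $\mathbb E_q\bar g\le\min\bar g+\delta$ such that every submodular $g:2^{[m]}\to[0,1]$ satisfies*

$$\min g\ \ge\ \min\bar g-C\delta-\frac{Cm^{3/2}\ln(2m/\delta)}{\delta}\ \mathbb E_q(g-\bar g)^2 .$$

We first treat the case in which the empty set is a minimizer.

**Lemma 4.4.** *Let $\bar h:2^{[m]}\to[0,1]$ be submodular with $\bar h(\emptyset)=0$, and let $0<\delta\le1$. There is a distribution $q$ with $\mathbb E_q\bar h\le\delta$ such that, for every submodular $h:2^{[m]}\to[-1,1]$ with $h(\emptyset)=0$ and every $S$,*

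$$h(S)\ge-2\delta-\frac{Cm^{3/2}\ln(2m/\delta)}\delta\ \mathbb E_q(h-\bar h)^2.$$

*Proof.* Put $L=C_0\ln(2m/\delta)$, $\tau=\delta/m$ and $K=216mL+1$. We take the universal constant $C_0$ large enough that $L\ge2$ and that $e^{L/8}$ exceeds each of the finitely many fixed polynomials in $m$, $L$ and $1/\delta$ arising below. Let $\varphi$ be the standard normal density.

**Step 1: the experiment.** With $z_+$ and $z_-$ the positive and negative parts of $z\in\mathbb R^m$, define

$$V(z)=\hat{\bar h}(z)+\delta\|z_+\|_\infty+K\|z_-\|_1 .$$

This function is convex and positively homogeneous. Since $\hat{\bar h}$ is 1-Lipschitz in $\ell_1$,

$$V(z)\ge\hat{\bar h}(z_+)+\delta\|z_+\|_\infty+(K-1)\|z_-\|_1,\tag{3}$$

and all three terms on the right are nonnegative.

Choose a Gaussian $z\sim\mathcal N(\mu,\Sigma)$ that minimizes $\mathbb EV(z)/\tau-\frac12\ln\det\Sigma$. Because $V(z)\ge\delta\|z\|_\infty$, the minimum is attained at a nonsingular $\Sigma$. Let $F(u)=\mathbb EV(z+u)/\tau$, a smooth convex function. The derivative of a Gaussian average with respect to its covariance is half its Hessian. Stationarity in $\mu$, in $\Sigma$, and under the rescaling $z\mapsto az$ therefore gives

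$$\nabla F(0)=0,\qquad H:=\nabla^2F(0)=\Sigma^{-1},\qquad\mathbb EV(z)=\tau m=\delta.\tag{4}$$

By Eqn. 3, $\mathbb E\|z_+\|_\infty\le1$ and $\mathbb E\|z_-\|_1\le\delta/(K-1)$. In particular $\mathbb E|z_i|\le2$, so $|\mu_i|\le2$ and $\Sigma_{ii}\le9$.

Let $U_\theta(z)=\{i:z_i>\theta\}$. For $U\ne\emptyset$ define

$$q(U)=\mathbb E\int_0^\infty[U_\theta(z)=U]\,d\theta .$$

These masses sum to $\mathbb E\|z_+\|_\infty\le1$, and we give the remainder to $\emptyset$. Then $\mathbb E_q\bar h=\mathbb E\hat{\bar h}(z_+)\le\delta$.

**Step 2: the precision matrix is a graph Laplacian plus a nonnegative diagonal.** At almost every $z$, with $I=\{j:z_j>z_i\}$,

$$\partial_iV(z)=\bar h(I\cup i)-\bar h(I)+\delta[I=\emptyset,\ z_i>0]-K[z_i<0].$$

As $z_j$ increases, for $j\ne i$, this expression changes only when $z_j$ passes $z_i$. There it drops by an amount in $[0,3]$, by submodularity. Writing $\mu_{ij}$ and $\sigma_{ij}^2$ for the mean and variance of $z_i-z_j$, we obtain

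$$0\le w_{ij}:=-H_{ij}\le\frac{3\,\varphi(\mu_{ij}/\sigma_{ij})}{\tau\sigma_{ij}}.\tag{5}$$

Raising all coordinates equally does not decrease $\partial_iV$. So the row sums $w_i$ of $H$ are nonnegative, and

$$v^\top Hv=\sum_{i<j}w_{ij}(v_i-v_j)^2+\sum_iw_iv_i^2.\tag{6}$$

Taking $v=z-\mu$ and expectations shows that $\sum_{i<j}w_{ij}\sigma_{ij}^2\le\operatorname{tr}(H\Sigma)=m$. If $\mu_{ij}^2>L\sigma_{ij}^2$, then Eqn. 5 and $|\mu_{ij}|\le4$ give $w_{ij}\mu_{ij}^2\le12\sqrt L\varphi(\sqrt L)/\tau\le m^{-2}$. Hence

$$\sum_{i<j}w_{ij}\,\mathbb E(z_i-z_j)^2\le(1+L)m+1\le3mL.\tag{7}$$

**Step 3: a small shift raises the potential.** Fix $h$ and $S\ne\emptyset$, the empty case being trivial. Let $s$ be the indicator vector of $S$, and put

$$\kappa=\sqrt{s^\top Hs},\qquad \beta=\frac1{\kappa\sqrt L}.$$

For $i\in S$, Cauchy–Schwarz gives $1\le\kappa\sqrt{\Sigma_{ii}}$, so $\kappa\ge1/3$. The variable $\zeta=s^\top H(z-\mu)/\kappa$ is standard normal and independent of $z^\perp=z-\zeta s/\kappa$.

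The function $G(u)=\mathbb EV(z^\perp+us/\kappa)/\tau$ is convex and $3(K+2)m/\tau$-Lipschitz. Its second derivative is thus a nonnegative measure $G''$ of total mass at most $6(K+2)m/\tau$. We have $F(as/\kappa)=\mathbb EG(\zeta+a)$, so Eqn. 4 gives $\int\varphi\,dG''=1$. By the choice of $L$, at least half of this integral comes from $|u|\le\sqrt L$.

On that interval, $\varphi(u-a)\ge e^{-3/2}\varphi(u)$ whenever $0\le a\le1/\sqrt L$. For such $a$, the second derivative of $a\mapsto F(as/\kappa)$ is therefore at least $e^{-3/2}/2>1/9$. Its first derivative vanishes at 0. Consequently

$$\mathbb EV(z+\beta s)-\mathbb EV(z)\ge\frac\tau{18L}.$$

The shift raises the second term of $V$ by at most $\delta\beta$ and does not raise the third. Subadditivity gives $\beta h(S)\ge\hat h(z+\beta s)-\hat h(z)$. With $\psi=h-\bar h$, we conclude that

$$\beta h(S)\ \ge\ \frac\tau{18L}-\delta\beta-\big|\mathbb E\hat\psi(z+\beta s)-\mathbb E\hat\psi(z)\big|.\tag{8}$$

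**Step 4: a single threshold sees little of the shift.** Let $P_\theta$ and $P'_\theta$ be the laws of $U_\theta(z)$ and $U_\theta(z+\beta s)$. We claim that

$$\int_0^\infty\mathrm{KL}(P'_\theta\,\|\,P_\theta)\,d\theta\le12\beta\sqrt m.\tag{9}$$

The idea is that only coordinates near $\theta$ need to be moved. Let $\omega=\sqrt{mL}/\kappa$, so that $\omega\ge2\beta$. Let $\chi_\theta(u)$ equal 1 for $|u-\theta|\le\omega$, equal 0 for $|u-\theta|\ge2\omega$, and be linear in between. Define $v=v(z)$ by $v_i=s_i\chi_\theta(z_i)$.

Then $U_\theta(z+\beta v)=U_\theta(z+\beta s)$. Indeed, coordinates above $\theta$ stay above it, coordinates below $\theta-\omega$ cannot reach it, and the others move equally under both shifts.

Since $|\beta\partial_iv_i|\le1/2$, the map $z\mapsto z+\beta v$ is a coordinatewise increasing bi-Lipschitz bijection. By a change of variables, the divergence of the law of $z+\beta v$ from that of $z$ is

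$$\mathbb E\Big(\beta v^\top H(z-\mu)+\frac{\beta^2}2v^\top Hv-\sum_i\ln(1+\beta\partial_iv_i)\Big).$$

Gaussian integration by parts gives $\mathbb E\,v^\top H(z-\mu)=\mathbb E\sum_i\partial_iv_i$. Also $u-\ln(1+u)\le u^2$ for $|u|\le1/2$. By data processing,

$$\mathrm{KL}(P'_\theta\|P_\theta)\le\frac{\beta^2}2\mathbb E\,v^\top Hv+\beta^2\,\mathbb E\sum_i\chi_\theta'(z_i)^2 .$$

Expand $v^\top Hv$ by Eqn. 6, using

$$(v_i-v_j)^2\le2(s_i-s_j)^2\chi_\theta(z_i)^2+2\big(\chi_\theta(z_i)-\chi_\theta(z_j)\big)^2 .$$

For all real $u,u'$,

$$\int\chi_\theta(u)^2d\theta\le4\omega,\qquad\int\chi'_\theta(u)^2d\theta=\frac2\omega,\qquad\int(\chi_\theta(u)-\chi_\theta(u'))^2d\theta\le\frac{2(u-u')^2}\omega,$$

where the third bound follows from the second by Cauchy–Schwarz. Together with Eqn. 7, these bound the integral in Eqn. 9 by

$$\beta^2\Big(4\omega\kappa^2+\frac{6mL+2m}\omega\Big)\le12\beta^2\kappa\sqrt{mL}=12\beta\sqrt m .$$

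**Step 5: conclusion.** Let

$$D=\mathbb E\int_0^\infty\psi(U_\theta(z))^2d\theta=\mathbb E_q\psi^2,$$

and let $D'$ be the same integral for $z+\beta s$. The density ratio of the shifted Gaussian is $\exp(\zeta/\sqrt L-1/(2L))$, which is at most $e$ when $\zeta\le\sqrt L$. The inner integral is at most $4\|z\|_2$. Applying Hölder's inequality with exponents $2,4,4$ on the event $\zeta>\sqrt L$ gives

$$D'\le eD+C\sqrt m\,e^{-L/8}.\tag{10}$$

Any two distributions satisfy $\sum(P-P')^2/(P+P')\le2\sum(\sqrt P-\sqrt{P'})^2\le2\,\mathrm{KL}(P'\|P)$. Cauchy–Schwarz over sets and thresholds, followed by Eqn. 9, yields

$$\Big|\int_0^\infty(\mathbb E_{P'_\theta}\psi-\mathbb E_{P_\theta}\psi)\,d\theta\Big|\le\sqrt{24\beta\sqrt m\,(D+D')}\le\frac\tau{36L}+\frac{216L\beta\sqrt m}\tau(D+D').$$

The integral on the left is $\mathbb E\hat\psi((z+\beta s)_+)-\mathbb E\hat\psi(z_+)$. Since $\hat\psi$ is 3-Lipschitz in $\ell_1$, removing the positive parts changes it by at most $6\,\mathbb E\|z_-\|_1\le\tau/(36L)$.

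Substitute into Eqn. 8. The terms that do not contain $\beta$ cancel, and dividing by $\beta$ leaves

$$h(S)\ge-\delta-\frac{216Lm^{3/2}}\delta(D+D').$$

Eqn. 10 and the choice of $L$ finish the proof. □

*Proof of Theorem 4.3.* Let $O$ minimize $\bar g$. Define

$$h^+(I)=g(O\cup I)-g(O)\quad(I\subseteq[m]\setminus O),\qquad h^-(I)=g(O\setminus I)-g(O)\quad(I\subseteq O),$$

and define $\bar h^\pm$ from $\bar g$ in the same way. Both pairs satisfy the hypotheses of Lemma 4.4, an empty ground set being trivial. Let $q^\pm$ be the resulting distributions.

Let $q$ be the equal mixture of $O\cup I$ with $I\sim q^+$, of $O\setminus I$ with $I\sim q^-$, and of $O$ itself. Then $\mathbb E_q\bar g\le\bar g(O)+\delta$, and $\mathbb E_{q^\pm}(h^\pm-\bar h^\pm)^2\le6\,\mathbb E_q(g-\bar g)^2$. Submodularity gives

$$g(S)\ge g(O)+h^+(S\setminus O)+h^-(O\setminus S).$$

Bound the last two terms by Lemma 4.4, and use $g(O)\ge\bar g(O)-\delta-(g(O)-\bar g(O))^2/\delta$. □

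### 4.4. Regret of BETS

The loss $\ell$ has range of order $\Lambda$. Rescaling it to apply Theorem 4.3 would cost a factor $\Lambda^2$. We truncate it instead, which costs only $\Lambda$.

**Lemma 4.5.** *For $0<\delta\le1$ there is a $(C\delta,\gamma)$-rule with $\gamma=C\Lambda m^{3/2}\ln(2m/\delta)/\delta$.*

*Proof.* Fix $\lambda$ and $p$. Suppose first that $(S,Y)$ has a known joint law $\nu$, with $S$ in the support of $p$. Let $e_S(U)=\Pr(U\cap Y\ne\emptyset\mid S)$, let $\bar e=\mathbb Ee_S$, and let $\bar\ell=\lambda\bar e-r$. The mutual information $\mathcal I(U)$ between $S$ and the verdict on $U$ satisfies

$$\mathcal I(U)\ge\mathbb E\big(\sqrt{e_S(U)}-\sqrt{\bar e(U)}\big)^2.$$

The functions

$$g_S=\tfrac13\big(1+\min\{\lambda e_S,2\}-r\big),\qquad\bar g=\tfrac13\big(1+\min\{\lambda\bar e,2\}-r\big)$$

are submodular with values in $[0,1]$. Let $q$ be given by Theorem 4.3, and let $O$ minimize $\bar g$. Since $\bar g(O)\le\bar g(\emptyset)=1/3$, the truncation is inactive at $O$, and $\bar\ell(O)=3\bar g(O)-1$.

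Draw $U\sim q$. Keep it with probability $k(U)=\min\{1,2/(\lambda\bar e(U))\}$, and otherwise replace it by $O$. Call the result $U'$. We have

$$k(U)\big(\bar\ell(U)-\bar\ell(O)\big)\le9\big(\bar g(U)-\bar g(O)\big).$$

This is clear if $\lambda\bar e(U)\le2$. Otherwise the left side is at most 3, while $\bar g(U)\ge2/3$. Thus $\mathbb E\bar\ell(U')\le\bar\ell(O)+9\delta$.

Next, for $a,b\ge0$,

$$(\min\{a,2\}-\min\{b,2\})^2\le8\min\{1,2/b\}(\sqrt a-\sqrt b)^2 .$$

For $b\le2$, factor the difference of squares. For $a<2<b$, the right side is $16(1-\sqrt{a/b})^2\ge8(\sqrt2-\sqrt a)^2\ge(2-a)^2$. In the remaining case the left side is zero.

It follows that $\mathbb E_S\mathbb E_q(g_S-\bar g)^2\le\Lambda\,\mathbb E\,\mathcal I(U')$. Since $\mathbb E\ell(S,Y)\ge3\,\mathbb Eg_S(S)-1$, Theorem 4.3 shows that some fixed description $U$ satisfies

$$\bar\ell(U)-\mathbb E\ell(S,Y)-\gamma\,\mathcal I(U)\le c:=C\delta.\tag{11}$$

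It remains to remove the knowledge of $\nu$. A pure strategy consists of a description $U$ and two distributions $p'_0,p'_1$ with the same support as $p$, one for each verdict. Its payoff vector has finitely many coordinates, indexed by $(S,Y)$:

$$\ell(U,Y)-\ell(S,Y)-\gamma\ln\frac{p'_A(S)}{p(S)},\qquad A=[U\cap Y\ne\emptyset].$$

Given $\nu$, take $U$ from Eqn. 11 and let $p'_0,p'_1$ approach the posterior laws of $S$. The $\nu$-average of the payoff tends to the left side of Eqn. 11 minus $\gamma\,\mathrm{KL}(\nu_S\|p)$, where $\nu_S$ is the marginal law of $S$. This limit is at most $c$.

Hence the convex hull of the payoff vectors contains a vector with all coordinates below $2c$. Otherwise a separating hyperplane would supply a $\nu$ under which every average payoff is at least $2c$. The corresponding mixture of pure strategies satisfies Eqn. 1. □

We can now state the main upper bound.

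**Theorem 4.6.** *For all $m,T,\epsilon$, weights $r_i$ and classes $\mathcal F$ as in Sec. 3, there is a learner that surely makes at most $\epsilon t$ errors in the first $t$ rounds, for every $t\le T$, and that under every distribution for which the constraint is feasible satisfies*

$$\mathrm{Reg}\le C\ln(2mT)\cdot T\,\Gamma .$$

*Its OP1 regret is at most this bound plus $\epsilon T$.*

*Proof.* If $\Gamma\ge1/2$, always output $\emptyset$. Otherwise $\rho<1/4$, so $\epsilon T\ge1$ and $\Gamma\ge\sqrt\rho\ge\sqrt{(\ln2)/T}$.

Run BETS with $\delta=\Gamma$. Use Lemma 4.2 if $\Gamma=(m\rho)^{1/3}$, and Lemma 4.5 otherwise. In both cases $\gamma\ln N\le C\ln(2mT)\,T\Gamma$. Also $3\sqrt{T/\epsilon}\le4T\Gamma$, so Lemma 4.1 gives the bound.

For the last claim, the value of OP1 is at most $J^*$, and the learner forfeits at most 1 on each of at most $\epsilon T$ errors. □

The same argument applies without images or constraints.

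**Corollary 4.7.** *Let $g_1,\dots,g_T:2^{[m]}\to[0,1]$ be any fixed sequence of submodular functions. A learner that observes only $g_t(U_t)$ can ensure*
$$\mathbb E\sum_tg_t(U_t)-\min_S\sum_tg_t(S)\le Cm^{5/4}\sqrt{T\ln(2mT)}.$$

*Proof.* Use a coin of bias $g_t(U_t)$ as the verdict. For a prior on pairs $(S,g)$, put $g_S=\mathbb E(g\mid S)$ and $\bar g=\mathbb Eg$. Pinsker's inequality gives $\mathcal I(U)\ge2\,\mathbb E(g_S(U)-\bar g(U))^2$. Theorem 4.3 then yields Eqn. 11 for the loss $g$, with 1 in place of $\Lambda$.

Expected payoffs are affine in $g$, which ranges over a polytope, so the separation argument applies to its vertices. Telescoping Eqn. 1 over the $2^m$ constant classifiers bounds the regret by $C\delta T+\gamma m$. Take $\delta=m^{5/4}\sqrt{\ln(2mT)/T}$; the claim is trivial if this exceeds 1. □

## 5. Optimality of BETS

We now show that $\Gamma$ is the right rate. The lower bounds apply to every learner whose *expected total* number of errors is at most $\epsilon T$ under all distributions. We call such a learner *valid*. Throughout this section $r_i=1/m$.

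### 5.1. Hiding One Classifier Among Many

Let $s$ be a random symbol from a finite set, and let each symbol specify a law for $Y$. Under that law, let $e_s(U)$ be the error probability of $U$. For a fixed $\lambda\ge0$, let $\ell_s(U)$ be $\lambda e_s(U)$ minus the expected reward of $U$, in either OP1 or OP2. Let $S_s$ minimize $\ell_s$, and put

$$G(U,s)=\ell_s(U)-\ell_s(S_s),\qquad\bar G(U)=\mathbb EG(U,s),$$
$$\bar e(U)=\mathbb Ee_s(U),\qquad\chi^2(U)=\frac{\operatorname{Var}e_s(U)}{\bar e(U)(1-\bar e(U))},$$

with $0/0=0$. Here $\bar G$ measures what an experiment costs, and $\chi^2$ measures what it reveals.

**Lemma 5.1.** *Let $\delta,\beta>0$. Suppose that $\mathbb Ee_s(S_s)=\epsilon$, that $G\le2$, and that $\bar G(U)\ge\max\{\delta,\beta\chi^2(U)\}$ for all $U$. If $\sqrt N\ge48mT/\delta$, there is a class of $N$ classifiers for which every valid learner, under some distribution, has regret at least $\frac1{16}\min\{\delta T,\beta\ln N\}$.*

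*Proof.* An image is a vector $(s^1,\dots,s^N)$ of independent symbols, and classifier $j$ outputs $S_{s^j}$. In instance $j$, the set $Y$ follows the law specified by $s^j$.

In that instance classifier $j$ has error exactly $\epsilon$, while the learner's average error is at most $\epsilon$. The regret is therefore at least $\mathbb E\sum_tG(U_t,s_t^j)$. We bound the average of this quantity over $j$, for each fixed value of the learner's internal randomness.

Let $P_s(A|U)$ be the law of the verdict and $\bar P(A|U)$ its average over $s$. For a fixed history $\mathsf h=(U_k,A_k)_{k<t}$ of positive probability under $\bar P$, define

$$M_j(\mathsf h)=\prod_{k<t}\frac{P_{s^j_k}(A_k|U_k)}{\bar P(A_k|U_k)},\qquad\operatorname{cost}(\mathsf h)=\sum_{k<t}\ln\mathbb E_s\Big(\frac{P_s(A_k|U_k)}{\bar P(A_k|U_k)}\Big)^2 .$$

Each term of the cost is nonnegative. Call $\mathsf h$ *cheap* if its cost is at most $\frac12\ln N$.

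Fix a cheap $\mathsf h$ and a description $U$. As functions of the images, the variables $Z_j=M_j(\mathsf h)G(U,s_t^j)$ are i.i.d. and nonnegative. They have mean $\bar G(U)$ and second moment at most $2\sqrt N\bar G(U)$. The lower-tail inequality for nonnegative variables [20] states that $\Pr(\frac1N\sum_jZ_j\le\frac12\mathbb EZ_1)\le\exp(-N(\mathbb EZ_1)^2/(8\mathbb EZ_1^2))$. Here this is at most $e^{-\sqrt N\delta/16}\le e^{-3mT}$.

There are at most $2^{(m+1)T}$ pairs $(\mathsf h,U)$. So with probability at least $1/2$, the sequence of images satisfies

$$\frac1N\sum_jM_j(\mathsf h)G(U,s^j_t)\ge\frac12\bar G(U)\quad\text{for all cheap }\mathsf h\text{ and all }U.$$

Fix such a sequence. Consider the reference process in which verdicts are drawn from $\bar P$, and let $\sigma\le T$ be the last round that begins with a cheap history. By a change of measure and $G\ge0$, the quantity we are bounding is at least $\frac12\bar{\mathbb E}\sum_{t\le\sigma}\bar G(U_t)$.

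In the reference process, the conditional expected cost of round $t$ is at most $\chi^2(U_t)$, because $\ln u\le u-1$. On the event $\sigma<T$, the cost after round $\sigma$ exceeds $\frac12\ln N$. Hence

$$\bar{\mathbb E}\sum_{t\le\sigma}\bar G(U_t)\ge\max\Big\{\delta T\Pr(\sigma=T),\ \frac{\beta\ln N}2\Pr(\sigma<T)\Big\}\ge\frac14\min\{\delta T,\beta\ln N\}.$$

Multiplying by the two factors of $1/2$ proves the lemma. □

### 5.2. A Matching Lower Bound

In the hard instance, a hidden half of the test claims is slightly more reliable than the other half. Claims also fail in pairs, but only within a half. The good classifier, which asserts a whole half, splits no such pair. A learner that does not know the halves splits many.

**Theorem 5.2.** *Let $m\ge4$, $\epsilon\le1/6$ and $N\ge(mT)^{13}$. There is a class of $N$ classifiers for which every valid learner, under some distribution, has $\mathrm{Reg}\ge T\Gamma/640$.*

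*Proof.* Put $\Delta=\Gamma/4$, $W=\min\{1/2,\Delta\sqrt m\}$ and $k=\lfloor m/2\rfloor$, so that $2/5\le k/m\le1/2$. Call the first $k$ claims *tests* and the others *anchors*.

The symbol $s$ is uniform on $\{\pm1\}^k$, with coordinate average $\bar s$. For a value $\lambda\ge3/2$ to be chosen, and distinct tests $i,j$, let

$$\Pr(Y=\{i,j\})=\frac{W(1+s_is_j)}{\lambda mk},$$
$$\Pr(Y=\{i\})=\frac{1-\Delta(s_i-\bar s)}{\lambda m}-\frac12\sum_{j\ne i}\Pr(Y=\{i,j\}).$$

With probability $1/(4\lambda)$, let $Y$ be the set of all anchors. These probabilities are nonnegative because $2\Delta+W\le1$. They sum to $(k/m+1/4)/\lambda\le1/2$, and the remainder goes to $Y=\emptyset$.

Let $I$ be the set of tests in $U$, let $u=|I|/k$, and let $n$ be the number of anchors in $U$. Direct substitution gives

$$\ell_s(U)=\frac{[n>0]}4-\frac nm-\frac\Delta m\sum_{i\in I}(s_i-\bar s)+\frac W{2mk}\sum_{i\in I,\ j\in[k]\setminus I}(1+s_is_j).\tag{12}$$

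This does not depend on $\lambda$, and its minimizer $S_s$ contains all the anchors. So $a=\lambda\,\mathbb Ee_s(S_s)$ does not depend on $\lambda$ and lies in $[1/4,3/4]$. Choosing $\lambda=a/\epsilon\ge3/2$ makes the average error exactly $\epsilon$. Clearly $G\le2$.

*Cost.* For $I=\{i:s_i=1\}$, the last sum in Eqn. 12 vanishes. The preceding term equals $-\Delta k(1-\bar s^2)/(2m)$, whose mean is at most $-\Delta/10$. Comparing a fixed $U$ with this choice together with all the anchors,

$$\bar G(U)\ge\frac\Delta{10}+\frac{Wu(1-u)}5+\frac{[n=0]}4 .$$

*Information.* The linear and quadratic terms in Eqn. 12 are uncorrelated. Since $W\le\Delta\sqrt m$,

$$\lambda^2\operatorname{Var}e_s(U)=\frac{(\Delta^2k+W^2/4)\,u(1-u)}{m^2}\le\frac{\Delta^2u(1-u)}m .$$

If $n>0$, then $\bar e(U)\ge1/(4\lambda)$, so $\chi^2(U)\le8\Delta^2u(1-u)/(\lambda m)$. If $n=0$, then $\bar e(U)\ge2u/(5\lambda)$, so $\chi^2(U)\le5\Delta^2/(\lambda m)$. In both cases

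$$\bar G(U)\ge\beta\chi^2(U),\qquad \beta=\frac{\lambda mW}{40\Delta^2}.$$

The definition of $\Delta$ gives $\rho mW\ge16\Delta^3$. With $\lambda\ge1/(4\epsilon)$, this yields $\beta\ln N\ge\Delta T/10$.

Apply Lemma 5.1 with $\delta=\Delta/10$. Its size condition holds because $\Gamma\ge T^{-1/2}$ and $\sqrt N\ge2048\,mT^{3/2}$. The resulting bound is $\Delta T/160=T\Gamma/640$. □

### 5.3. Rewarding Only Correct Descriptions

Theorem 4.6 solves OP1 to within $\epsilon+\delta$ after polynomially many rounds. The additive term cannot simply be dropped. The OP1 loss need not be submodular, and a gain can be concealed in correlations of high order.

**Theorem 5.3.** *Let $m$ be even, $d$ a positive odd integer, $\epsilon\le1/6$ and $\delta=\frac12(\epsilon/2)^d$. Suppose that $\sqrt N\ge48mT/\delta$ and $T\le(m/(4d))^d\ln N$. There is a class of $N$ classifiers for which every valid learner, under some distribution, has OP1 regret at least $\delta T/16$.*

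*Proof.* Let $s$ be uniform among the vectors in $\{\pm1\}^m$ with sum zero. For $\lambda\ge1$, draw an integer $k\ge0$ with probability $\pi_k=\lambda(\lambda+1)^{-k-1}$.

Let $Y$ be the set of entries of a random tuple in $[m]^k$. The tuple is uniform unless $k=d$, in which case $(i_1,\dots,i_d)$ has probability $m^{-d}(1+s_{i_1}\cdots s_{i_d})$. With $u=|U|/m$ and $b=\frac1m\sum_{i\notin U}s_i$, summing the geometric series gives

$$1-e_s(U)=\frac\lambda{\lambda+u}+\pi_db^d,\qquad\ell_s(U)=-(\lambda+u)\pi_db^d .$$

Since $|b|\le\min\{u,1-u\}$, the loss is minimized by $S_s=\{i:s_i=-1\}$. Its error is $1/(2\lambda+1)-\pi_d2^{-d}$. This exceeds $1/6$ at $\lambda=1$ and is below $\epsilon$ at $\lambda=1/(2\epsilon)$. Choose $\lambda$ between these values so that it equals $\epsilon$.

Because $d$ is odd, $\mathbb Eb^d=0$. Thus every $U$ has

$$\bar G(U)=\delta_0:=(\lambda+\tfrac12)\pi_d2^{-d}\in[\delta,\tfrac12],$$

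and $G\le2\delta_0\le 1$.

Convex moments of a sum sampled without replacement are at most those of the sum sampled with replacement [12]. Since $b=-\frac1m\sum_{i\in U}s_i$,

$$\mathbb Eb^{2d}\le(2d-1)!!\,|U|^dm^{-2d}\le u\,(d/m)^d .$$

Also $\bar e(U)(1-\bar e(U))\ge u/(4\lambda)$. Therefore $\chi^2(U)\le4\delta_0^2(4d/m)^d$. Lemma 5.1 applies with $\beta=\frac12(m/(4d))^d$, and $\beta\ln N\ge\delta T$. □

Fix $\epsilon$ and take $d$ close to $\ln m$. With $\ln N=O(\ln^2m)$, the OP1 regret per round then remains at least $m^{-O(1)}$ for $m^{\Omega(\ln m)}$ rounds. So no valid learner solves OP1 in a number of rounds polynomial in $m$, $\ln N$ and the inverse precision.

## 6. Conclusion

We have determined, up to a logarithmic factor and for large worst-case classes, how fast descriptions can be made specific under an accuracy guarantee when each receives a single verdict. Although the hierarchy has $2^m$ nodes, the number of verdicts needed grows linearly in $m$ at fixed precision, and as $m^{3/2}$ at high precision. Two questions remain open. One is whether the square-root rate has a computationally efficient rule. The other is the exact complexity of OP1 at precisions finer than $\epsilon$.

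## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[2] S. Bates, A. Angelopoulos, L. Lei, J. Malik, and M. Jordan. Distribution-free, risk-controlling prediction sets. *JACM*, 2021.

[3] S. Bubeck and R. Eldan. Multi-scale exploration of convex functions and bandit convex optimization. In *COLT*, 2016.

[4] P. Cuff. Soft covering with high probability. In *ISIT*, 2016.

[5] J. Deng, J. Krause, A. C. Berg, and L. Fei-Fei. Hedging your bets: Optimizing accuracy-specificity trade-offs in large scale visual recognition. In *CVPR*, 2012.

[6] L. Erez, A. Cohen, T. Koren, Y. Mansour, and S. Moran. The real price of bandit information in multiclass classification. In *COLT*, 2024.

[7] H. Fokkema, D. van der Hoeven, T. Lattimore, and J. Mayo. Online Newton method for bandit convex optimisation. In *COLT*, 2024.

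[8] D. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. In *NeurIPS*, 2022.

[9] S. Gollapudi, K. Kollias, K. Munagala, and A. Sinop. Efficient online conformal selection with limited feedback. arXiv:2605.14953, 2026.

[10] S. Goren, I. Galil, and R. El-Yaniv. Hierarchical selective classification. In *NeurIPS*, 2024.

[11] E. Hazan and S. Kale. Online submodular minimization. *JMLR*, 2012.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[13] C. Hutton, A. Melrod, and H. Shao. PAC learning with query feedback. arXiv:2610.24332, 2026.

[14] S. Ito. Submodular function minimization with noisy evaluation oracle. In *NeurIPS*, 2019.

[15] T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. *Mathematical Statistics and Learning*, 2020.

[16] T. Lattimore and A. György. Mirror descent and the information ratio. In *COLT*, 2021.

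[17] T. Lattimore and A. György. A second-order method for stochastic bandit convex optimisation. In *COLT*, 2023.

[18] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[19] M. Mahdavi, R. Jin, and T. Yang. Trading regret for efficiency: Online convex optimization with long term constraints. *JMLR*, 2012.

[20] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 2003.

[21] C. Mohri and T. Hashimoto. Language models with conformal factuality guarantees. In *ICML*, 2024.

[22] M. Opper and C. Archambeau. The variational Gaussian approximation revisited. *Neural Computation*, 2009.

[23] N. Rajaraman. The price of hidden curvature. Preprint, 2026.

[24] R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

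[25] Y. Xu and A. Zeevi. Bayesian design principles for frequentist sequential learning. In *ICML*, 2023.
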